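# Stability under filtered random signals is equivalent to cluster structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to choose the number of clusters $k$ is to retain the value for which a randomized clustering is most reproducible. When the randomness comes from resampling the data, stability is known not to imply that clusters exist. We prove that it does when the randomness comes from $\eta$ filtered random signals on a graph. For bounded $\eta$ and any $k\ge3$, independent runs asymptotically agree if and only if almost all nodes lie within $o(k^{-1/\eta})$ of $k$ points of the spectral embedding. This follows from two finite bounds that are uniform in $k$, $\eta$ and the size of the graph. They need no generative model, no eigengap and no global optimization of $k$-means. Their constants depend on a single coherence parameter, which a reweighting of the nodes bounds on every graph. We also show that stability ceases to imply clusters when $\eta\gg\log k$.

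**Keywords:** clustering stability, spectral clustering, graph filtering, number of clusters

## 1. Introduction

Stability is a widely used rule for selecting the number of clusters [2, 3], but its theory is largely negative. For large samples, resampling stability of $k$-means only reflects whether the optimum is unique, whether or not the data have $k$ clusters [4, 5]. Later work describes the fluctuations of the cluster boundaries [6], or the effect of initialization on particular mixtures [7]. Stability over *all* near-optimal solutions [8] or *all* perturbations of the metric [9] does force separation, but it cannot be measured by rerunning an algorithm.

Tremblay, Puy, Borgnat, Gribonval and Vandergheynst [1] proposed another source of randomness. They cluster $\eta$ low-pass filtered random signals, redraw the signals, and select the $k$ for which the results agree best. A related heuristic uses random projections of vector data [10]. Existing analyses of such algorithms concern the accuracy of one run, with at least of order $\log k$ signals [11–14]. They do not say what agreement between runs reveals about the graph.

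We answer this question in both directions. Up to constant factors in the radius and powers of $\theta$, runs disagree on a fraction $\theta$ of the nodes when, and only when, the embedding has $k$ clusters of radius $(\theta/k)^{1/\eta}$, provided this radius is small. To our knowledge, this is the first model-free equivalence between the reproducibility of a clustering algorithm and the existence of clusters. One direction also bounds the effect of the random signals and of an inexact filter on the clusters themselves, two questions raised in [1], even with a single signal.

Section 2 fixes the setting, and Section 3 states and proves the theorem. Section 4 applies it to the estimator of [1]. Section 5 shows on examples that its restrictions are needed, and Section 6 concludes.

## 2. Background

### 2.1. Graph filters and feature vectors

Let $L$ be the Laplacian of a weighted graph on $N$ nodes, and let $H=h(L)$ for a filter $0\le h\le1$. We assume that $H$ has no zero row, which holds if $h(0)>0$, and that

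$$\kappa:=\|H\|_F^2\ge(1-\xi)k,\qquad 0\le\xi\le1/10 .$$

The ideal low-pass filter, which projects on the first $k$ eigenvectors, has $\xi=0$. Its polynomial approximations and the heat filter are also allowed. Replacing $h$ by $|h|$ does not change the law of a filtered Gaussian signal.

Let $f_i$ be the $i$-th row of $H$, and let $\pi$ be a positive probability vector on the nodes. We call $\pi(S)$ the *mass* of $S$ and write $\mathbb E_\pi$ for averages over nodes. The *feature vector* of node $i$ is $u_i=f_i/\sqrt{\kappa\pi_i}$. Then

$$\mathbb E_\pi\|u_i\|^2=1,\qquad \mathbb E_\pi(u_i\cdot v)^2\le\|v\|^2/\kappa\quad\text{for all }v. \tag{1}$$

This is the isotropy property exploited in [15]. We say that the *coherence* is at most $\mu$ if $1/\mu\le\|u_i\|^2\le\mu$ for all $i$.

**Note on the choice of $\pi$.** Uniform weights give the algorithm of [1]. The choice $\pi_i\propto\|f_i\|^2$, as in [15, 16], gives $\mu=1$ on every graph. Knowing each $\|f_i\|^2$ within a factor 2 gives $\mu\le4$, and $O(\log N)$ preliminary signals achieve this with high probability. The weights are then kept fixed.

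### 2.2. Clustering filtered random signals

One *run* consists of three steps.

1. Draw $G\in\mathbb R^{\eta\times N}$ with independent $\mathcal N(0,1/\eta)$ entries.
2. Filter its rows to obtain the points $y_i=Gu_i\in\mathbb R^\eta$.
3. Return a partition $\mathcal C=(A_1,\dots,A_k)$ and centres $z_1,\dots,z_k$ that are locally optimal for the cost $\mathbb E_\pi\min_a\|y_i-z_a\|^2$.

*Locally optimal* means that:

- each node is assigned to a nearest centre;
- each nonempty cell has its $\pi$-weighted mean as centre;
- replacing one centre by one of the points $y_i$ does not lower the cost.

Global optima qualify, as do the end points of Lloyd iterations combined with single swaps [17]. The choice among local optima is arbitrary and may be random. Different runs are independent and identically distributed.

### 2.3. Stability and clusters

Let $d(\mathcal C,\mathcal C')$ be the smallest mass on which two partitions differ, over all relabellings of their cells. For two independent runs, set

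$$\iota=\mathbb E\,d(\mathcal C,\mathcal C'),\qquad \gamma=\mathbb E\,\mathrm{ari}(\mathcal C,\mathcal C'),$$

where $\mathrm{ari}$ is the Adjusted Rand Index [18]. The stability measure of [1] is an empirical version of $\gamma$.

The embedding is **$(\theta,r)$-clustered** if there are $k$ points such that all nodes, outside a set of mass at most $\theta$, have $u_i$ within distance $r$ of one of them. We then write $\mathcal C^\circ$ for the partition that assigns each node to the nearest of these points.

## 3. Characterizing stability

### 3.1. Stability and clusters imply each other

**Theorem.** *For every $\mu\ge1$ there are $\alpha,C,c>0$ such that the following holds. Consider any graph, filter and weights as above with coherence at most $\mu$, and any $k\ge3$, $\eta\ge1$ and $0<\theta\le1/2$.*

*(a) If $\iota\le\theta^{\alpha}$, then the embedding is $\big(\theta,\;C(\theta/k)^{1/\eta}\big)$-clustered.*

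*(b) If the embedding is $(\theta,r)$-clustered with $r\le c(\theta/k)^{1/\eta}$, then*

$$\iota\le2\,\mathbb E\,d(\mathcal C,\mathcal C^\circ)\le C(\theta+r^2+\xi)^{1/300}.$$

We have not optimized the exponents. Below, $C$ and $c$ depend only on $\mu$ and may change from line to line. We set

$$\sigma=k^{-1/\eta}.$$

A random node is always drawn from $\pi$, independently of the run.

The idea of (a) is as follows. In $\mathbb R^\eta$, $k$ centres fit any data to precision about $\sigma$, so reproducible cells must already be this small before projection. If they were not much smaller, the centre of another cell would regularly land among their nodes and capture some of them.

### 3.2. Three tools

For a fixed $v\ne0$, let $\chi=\|Gv\|/\|v\|$. For all $w\in\mathbb R^\eta$ and $t>0$, with $t\le1$ in the last bound,

$$\mathbb P(\|Gv-w\|\le t\|v\|)\le(2t)^\eta,\quad \mathbb P(\chi>t)\le(3/t)^\eta,\quad \mathbb P(t/2\le\chi\le t)\ge(t/5)^\eta. \tag{2}$$

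These follow respectively from the maximum of the Gaussian density, from $\mathbb E\chi^{8\eta}\le3^{8\eta}$, and from constraining each coordinate. Orthogonal vectors have independent images under $G$.

Put $M=\mathbb E_\pi(1+\|y_i\|)^4$ and $\omega_i=(1+\|y_i\|)^2+\sqrt M$. The same moment bound and Minkowski's inequality give $\mathbb E\omega_i^{4\eta}\le C^{\eta}$. Hence, for $0<\delta\le1$,

$$\mathbb EM\le C,\qquad \mathbb E\omega_i^4\le C,\qquad \mathbb P(\omega_i>C\delta^{-1/\eta})\le\delta. \tag{3}$$

The first lemma is a variant of Pierce's quantization bound [19].

**Lemma 1.** *For any finite family of points in $\mathbb R^\eta$ and any integer $j\ge1$, one can select at most $j$ members so that every member $z$ is within $6j^{-1/\eta}(1+\|z\|)^2$ of a selected one.*

*Proof.* The map $\Phi(z)=z/(1+\|z\|)$ takes values in the unit ball, which is covered by $j$ sets of diameter $6j^{-1/\eta}$. For each set, select a member of smallest norm among those mapped into it, if there is one. On the ball of radius $\|\Phi(z)\|$, the map $\Phi^{-1}$ is $(1+\|z\|)^2$-Lipschitz. ∎

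Let $e_i=\min_a\|y_i-z_a\|^2$ and $\Gamma=\min_{a\ne b}\pi(A_a)\|z_a-z_b\|^2$. By Jensen's inequality,

$$\sum_a\pi(A_a)(1+\|z_a\|)^4\le M,\qquad\text{so}\qquad \sqrt{e_i}\le\|y_i\|+M^{1/4}\le\omega_i. \tag{4}$$

**Lemma 2.** *In every run, adding one of the points $y_i$ as an extra centre lowers the cost by at most $\Gamma$, and $\Gamma\le C\sigma^2M/k$. For integers $j\ge1$ and $0<\delta\le1$,*

$$\mathbb E_\pi\big(e_i-36j^{-2/\eta}(1+\|y_i\|)^4\big)_+\le j\Gamma, \tag{5}$$

$$\mathbb E_\pi\big(e_i-C\sigma^2\delta^{-2/\eta}\omega_i^2\big)_+\le C\delta\sigma^2M. \tag{6}$$

*If $X$ is a set of nodes depending on the run and $\mathbb E\pi(X)\le\delta$, then*

$$\mathbb E\,\mathbb E_\pi[e_i1_X]\le C\sigma^2\delta^{1/6}. \tag{7}$$

*Proof.* After adding the point, delete $z_a$. For any $b\ne a$, this raises the cost by at most

$$\sum_{i\in A_a}\pi_i(\|y_i-z_b\|^2-e_i)=\pi(A_a)\|z_a-z_b\|^2,$$

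since every term is nonnegative. Local optimality gives the first claim.

Apply Lemma 1 to the centres with $j=\lceil k/2\rceil$. At least $k/3$ centres are not selected. By (4), their squared distances to the selected ones, weighted by $\pi(A_a)$, sum to at most $144\sigma^2M$. This bounds $\Gamma$.

To get (5), apply Lemma 1 to the $y_i$ and add up the gains of the selected points. Inequality (6) follows from (5) with $j=\lfloor\delta k\rfloor$ if $\delta k\ge1$, and from (4) otherwise. Finally, use (6) with parameter $\delta^{1/6}$, together with (3) and Cauchy–Schwarz. This bounds the left side of (7) by $C\sigma^2(\delta^{-1/3}\delta^{1/2}+\delta^{1/6})$. ∎

**Lemma 3.** *Let $c_0=1/(4\sqrt\mu)$, and let fixed vectors $v_i$ satisfy $\|v_i-u_i\|\le c_0$. For every subspace $E$ of dimension at most 2,*

$$\pi\{i:\operatorname{dist}(v_i,E)<c_0\}\le C/k.$$

*Moreover, for every fixed $v$ and $t>0$,*

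$$\mathbb E\big[\pi\{i:\|G(v_i-v)\|\le t\}^2\big]\le\big(C/k+(Ct)^\eta\big)^2 .$$

*Proof.* If $\operatorname{dist}(v_i,E)<c_0$, the projection of $u_i$ on $E$ has squared norm at least $3/(4\mu)$. By (1), this squared norm has mean at most $2/\kappa$. Markov's inequality gives the first claim.

For the second, draw two independent nodes $i,i'$ and condition on $i$, $Gv$ and $Gv_i$. Except with probability $C/k$, the vector $v_{i'}$ has a component of norm at least $c_0$ orthogonal to $v$ and $v_i$. By (2), the conditional probability of $\|G(v_{i'}-v)\|\le t$ is at most $C/k+(2t/c_0)^\eta$. The same bound holds for $i$. ∎

### 3.3. From stability to clusters

*Proof of (a).* Let $\varepsilon=\theta^\alpha$. By averaging, there is a fixed partition $\mathcal C^*=(A_a^*)$ with $\mathbb E\,d(\mathcal C,\mathcal C^*)\le\varepsilon$. Label each run optimally against $\mathcal C^*$, and call the nodes of $\bigcup_a(A_a\cap A_a^*)$ *matched*.

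**A first bound on the cells.** Let $\varepsilon\le\delta\le1$. By (6), (3) and Markov's inequality, a random node has $\sqrt{e_i}\le C\sigma\delta^{-2/\eta}$ except with probability $C\delta$.

Draw $i$ from $\pi$, then $i'$ from $\pi$ conditioned on the $\mathcal C^*$-cell of $i$. Both have law $\pi$. Except with probability $C\delta$, both are matched, both satisfy the preceding bound, and $\|G(u_i-u_{i'})\|\ge\frac12\delta^{1/\eta}\|u_i-u_{i'}\|$. In that case $\|u_i-u_{i'}\|\le C\sigma\delta^{-3/\eta}$. Fixing the best $i'$ in each cell gives fixed sets $S_a\subseteq A_a^*$ with

$$\operatorname{diam}\{u_i:i\in S_a\}\le s:=C_1\sigma\delta^{-3/\eta},\qquad \pi\Big(\bigcup_aS_a\Big)\ge1-C_1\delta, \tag{8}$$

where $C_1\ge1$ depends only on $\mu$.

**Locating the centres.** Consider any fixed sets $S_a\subseteq A_a^*$ whose features have diameter at most $s$ and mean $m_a$, and which leave out a mass at most $\delta'$. Deviations from a mean sum to zero, so

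$$\pi(S_a\cap A_a)(Gm_a-z_a)=\sum_{S_a\setminus A_a}\pi_i(y_i-Gm_a)-\sum_{A_a\setminus S_a}\pi_i(y_i-z_a).$$

By (7), the expected cost of a run is at most $C\sigma^2$. Cauchy–Schwarz therefore gives

$$\mathbb E\sum_a\pi(S_a\cap A_a)\|Gm_a-z_a\|\le s\sqrt\varepsilon+C\sigma\sqrt{\varepsilon+\delta'}. \tag{9}$$

**Case 1: $\theta\ge e^{-\eta}$.** Take $\delta=\theta/C_1$ in (8), which is allowed for large $\alpha$. Then $s\le(eC_1)^4(\theta/k)^{1/\eta}$, as required.

In the other two cases $\theta<e^{-\eta}$, so any factor $C^\eta$ is at most a fixed power of $1/\theta$. We prove that the embedding is $(\theta,r)$-clustered with $r=(\theta/k)^{1/\eta}$. We choose a large constant $B$ first, and $\alpha$ afterwards.

**Case 2: $\theta<e^{-\eta}$ and $k\ge\theta^{-4B}$.** Use (8) with $\delta=\theta^B$. Then $s\le C_1e^{-B}\le c_0$. Put $v_i=m_a$ for $i\in S_a$, and $v_i=u_i$ outside these sets. Lemma 3 applies to the $v_i$.

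Take $\alpha\ge7B$. As $s\le C_1\sigma\delta^{-3}$, the right side of (9) is at most $C\sigma\sqrt\delta$. Call $i$ *regular* in a run if, for some $a$, we have $i\in S_a\cap A_a$ and $\|Gm_a-z_a\|\le\sigma\delta^{1/4}$. A random node is irregular with probability at most $C\delta^{1/4}$. Since nodes go to a nearest centre, any two regular nodes $i,i'$ satisfy

$$\|G(u_i-v_i)\|\le\|G(u_i-v_{i'})\|+2\sigma\delta^{1/4}. \tag{10}$$

Suppose that $\|u_i-v_i\|>r$ on a set of mass at least $\theta/2$. Put $t=r/(64\mu)$, draw $i,i'$ independently, and consider the event

$$\Omega=\{\|G(u_i-v_{i'})\|\le t,\ \ \|G(u_i-v_i)\|\ge2t\}.$$

We bound its probability from both sides.

Fix $i$ with $\|u_i-v_i\|>r$. By Lemma 3, with probability at least $1/2$, $v_{i'}$ is at distance at least $c_0$ from $\operatorname{span}(u_i,v_i)$. As $\|u_i-v_{i'}\|\le2\sqrt\mu$, the angle between $u_i-v_i$ and $u_i-v_{i'}$ then has sine at least $1/(8\mu)$. So $u_i-v_i$ has a component of norm at least $8t$ orthogonal to $u_i-v_{i'}$. By (2), the first condition in $\Omega$ has probability at least $(ct)^\eta$, and the second has conditional probability at least $1/2$. Thus

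$$\mathbb P(\Omega)\ge c^\eta\theta^2/k .$$

On the other hand, $t\ge\sigma\theta/(64\mu)>2\sigma\delta^{1/4}$ for large $B$. By (10), on $\Omega$ one of the two nodes is irregular. For each of the two possibilities, apply Cauchy–Schwarz, and Lemma 3 to the average over the other node. This gives

$$\mathbb P(\Omega)\le C\delta^{1/8}\big(C/k+(Ct)^\eta\big)\le C^\eta\theta^{B/8}/k .$$

The constants do not depend on $B$, so the two bounds conflict for large $B$. Since also $C_1\delta\le\theta/2$, all nodes outside a mass $\theta$ are within $r$ of some $m_a$.

**Case 3: $\theta<e^{-\eta}$ and $k<\theta^{-4B}$.** Here $O(1)$ denotes an exponent that depends on $\mu$ and $B$ but not on $\alpha$. Each of $1/k$, $r$ and $(cr)^\eta$ is at least $\theta^{O(1)}$.

Use (9) with $S_a=A_a^*$ and its mean $m_a$. The right side is at most $C\sqrt\varepsilon$. Call a run *faithful* if $d(\mathcal C,\mathcal C^*)$ and the sum in (9) are both at most $\varepsilon^{1/4}$. This fails with probability at most $C\varepsilon^{1/4}$. Call $i\in A_a^*$ *remote* if $\|u_i-m_a\|>r$. Suppose, for a contradiction, that the remote nodes have mass above $\theta$.

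*The cells are heavy and their means are distinct.* By (2), a remote node satisfies both $\|y_i\|\le12\sqrt\mu$ and $\|y_i-Gm_a\|\ge r/8$ with probability at least $1/2$. A random node is unmatched, or has $\|Gm_a-z_a\|>r/16$, with probability at most $\varepsilon+C\sqrt\varepsilon/r\le\theta/4$. So with probability at least $\theta/8$, the nodes with $\|y_i\|\le12\sqrt\mu$ and $e_i\ge r^2/256$ have mass at least $\theta/8$. In such a run, (5) with $j=\lceil(C/r)^\eta\rceil$ gives

$$\Gamma\ge c\theta r^2/j\ge\theta^{O(1)}.$$

By (2) and (3), we can fix such a run that is also faithful, has $M\le C/\theta$, and stretches no vector $m_a-m_b$ by more than $Ck^2/\theta$. If $A_a$ is its lightest cell, (4) gives $\Gamma\le4\sqrt{\pi(A_a)M}$. So all its cells have mass at least $\theta^{O(1)}$. Its centres are at least $\sqrt\Gamma$ apart. For large $\alpha$, faithfulness transfers both facts to $\mathcal C^*$:

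$$\pi(A_a^*)\ge\theta^{O(1)},\qquad\|m_a-m_b\|\ge\theta^{O(1)}\quad(a\ne b). \tag{11}$$

In every faithful run we therefore have $\|Gm_a-z_a\|\le\varepsilon^{1/5}$ for all $a$.

*Each cell lies along the lines to the other means.* Fix $a\ne b$. For $i\in A_a^*$, put

$$X_i=\|y_i-Gm_a\|^2-\|y_i-Gm_b\|^2.$$

If $i$ is matched in a faithful run, then $X_i\le2\varepsilon^{1/5}(\|y_i-Gm_a\|+\|y_i-Gm_b\|)$. By Markov's inequality,

$$\mathbb P(i\in A_a^*,\ X_i>\varepsilon^{1/10})\le C\varepsilon^{1/10}. \tag{12}$$

Let $\ell_{ab}$ be the line through $m_a$ and $m_b$, and let $v$ be the unit vector along $m_b-m_a$. Put $\rho=r/(100\sqrt\mu)$ and $t=\rho/(2\sqrt\mu)$. Suppose that $\operatorname{dist}(u_i,\ell_{ab})\ge\rho$. Then $u_i-m_a=t_iv+n_i$ with $|t_i|\le2\sqrt\mu$, $n_i\perp v$ and $\|n_i\|\ge\rho$.

Let $\nu=Gv/\|Gv\|$. Given $Gv$, the variable $\nu\cdot Gn_i$ has law $\mathcal N(0,\|n_i\|^2/\eta)$. So with probability at least $(c\rho)^\eta\ge\theta^{O(1)}$, both $t/2\le\|Gv\|\le t$ and $\nu\cdot Gn_i\ge2\rho$ hold. In that case $\nu\cdot(y_i-Gm_a)\ge\rho\ge\|G(m_b-m_a)\|$, and (11) gives

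$$X_i\ge\rho\,\|G(m_b-m_a)\|\ge\theta^{O(1)}>\varepsilon^{1/10}.$$

By (12), the nodes of $A_a^*$ at distance at least $\rho$ from $\ell_{ab}$ have mass at most $\theta^{-O(1)}\varepsilon^{1/10}$.

*Isotropy gives the contradiction.* Call $i\in A_a^*$ *aligned* if $u_i$ is within $\rho$ of $\ell_{ab}$ for all $b\ne a$. For large $\alpha$, the other nodes have total mass at most $\theta/(10\mu)$. So some remote node $i\in A_a^*$ is aligned.

Let $\ell$ be the line through $m_a$ and $u_i$. Each $\ell_{ab}$ meets $\ell$ at $m_a$, at an angle whose sine is at most $\rho/r$. Every aligned node, in any cell, is within $\rho$ of one of these lines. It is thus within $\rho+2\sqrt\mu\,\rho/r\le0.03$ of $\ell$. As $\ell$ lies in a subspace of dimension at most 2 and $\kappa\ge2.7$, (1) yields

$$1=\mathbb E_\pi\|u_i\|^2\le2/\kappa+0.03^2+\theta/10<1 .$$

Hence the remote nodes have mass at most $\theta$. ∎

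### 3.4. From clusters to stability

*Proof of (b).* The first inequality is the triangle inequality for $d$. Put $\beta=\theta+r^2+\xi$, $\tau=\beta^{1/300}$ and $\delta=\beta^{1/16}$. We may assume that $\beta$ is below a small constant.

**Most clusters are balanced and separated.** Let $S_a$ consist of the nodes of the $a$-th cell of $\mathcal C^\circ$ that are within $r$ of its point. Let $p_a$ be its mass and $m_a$ its mean feature, with $m_a=0$ if it is empty. By (1) and Jensen's inequality, the $k\times k$ matrix $P_{ab}=\kappa\sqrt{p_ap_b}\;m_a\cdot m_b$ satisfies $0\preceq P\preceq I$. Also

$$k\ge\operatorname{tr}P\ge\kappa(1-\mu\theta-r^2)\ge k(1-C\beta).$$

In particular $\kappa\le2k$. Each nonempty $S_a$ has $1/(2\sqrt\mu)\le\|m_a\|\le\sqrt\mu$, so $p_a\le C/k$.

Call $a$ *good* if $P_{aa}\ge0.9$. All but $C\beta k$ indices are good, and good indices have $p_a\ge c/k$. For distinct good $a,b$, positivity of $I-P$ gives $|P_{ab}|\le0.1$, hence $\|m_a-m_b\|\ge c$.

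**Most remain isolated after projection.** Let $D=c_1(\tau/k)^{1/\eta}$ for a small constant $c_1\le1$, so that $D\ge c_1\sigma\tau$. By (2), for good $a$, the point $Gm_a$ is within $D$ of another good $Gm_b$ with probability at most $\tau$.

Let $\lambda\le1/50$ be a constant chosen below. Define the *core*

$$T_a=\{i\in S_a:\|y_i-Gm_a\|\le\lambda D\}$$

for good $a$, and $T_a=\emptyset$ otherwise. Take the constant $c$ of the theorem below $\lambda c_1/6$. By (2), a node of a good $S_a$ then misses $T_a$ with probability at most $\theta/\tau\le\sqrt\beta$. So the set $Z$ of nodes outside all cores has $\mathbb E\pi(Z)\le C\sqrt\beta$.

Call $a$ *defective* if it is not good, or $Gm_a$ is within $D$ of another good $Gm_b$, or $\pi(T_a)<p_a/2$. The number $n'$ of defective indices satisfies $\mathbb En'\le C\tau k$.

For $T_a\ne\emptyset$, let $z_{\phi(a)}$ be a centre nearest to $Gm_a$. Call $a$ *unserved* if this centre is farther than $D/8$. Then $e_i\ge D^2/256$ on unserved cores, and $e_i\le D^2$ on the others. The non-defective indices fall into three classes:

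- $n_0$ are unserved;
- $n_1$ are served and have only one centre at distance below $D/2$, and we call these *settled*;
- $n_2$ are served and have at least two such centres.

The open balls of radius $D/2$ around these $Gm_a$ are disjoint, so $n_1+2n_2\le k=n'+n_0+n_1+n_2$. Hence at most $2(n_0+n')$ indices are not settled. A settled core lies entirely in $A_{\phi(a)}$, and these cells are distinct. Therefore

$$d(\mathcal C,\mathcal C^\circ)\le\pi(Z)+C(n_0+n')/k. \tag{13}$$

**Few clusters are unserved.** Let $W$ be the sum of $\pi_ie_i$ over all unserved cores, defective or not. Then $W\ge cn_0D^2/k$. We bound $W$ with the pairing of swaps used in [17, 20].

For unserved $a$, set $\psi(a)=\phi(a)$ if $a$ is the only preimage of $\phi(a)$. Otherwise take for $\psi(a)$ an index outside the range of $\phi$, using each such index at most twice. This is possible because, if $q$ indices have a shared image, at least $q/2$ indices lie outside the range.

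Consider the swap that replaces $z_{\psi(a)}$ by a point $w_a\in\{y_i:i\in T_a\}$. It at least halves the cost on $T_a$, since $4\lambda^2D^2\le D^2/512$. The other nodes of $A_{\psi(a)}$ are reassigned as follows.

A node $i\in T_b$ with $b\ne a$ can use $z_{\phi(b)}$, which has not been removed. Its distance to that centre is at most $\sqrt{e_i}+2\lambda D$, so its cost rises by at most $\lambda(e_i+5D^2)$. Such an index $b$ is not settled.

The cost of a node $i\in Z$ rises by at most $e_i+C\sigma^2\delta^{-3}\omega_i^2$, provided we omit at most $2\delta k$ of the swaps:

- If $\delta k\ge1$, apply Lemma 1 to the centres with $j=\lfloor\delta k\rfloor$, and omit the swaps that remove a selected centre. Send $i$ to the selected centre nearest to $z_{\psi(a)}$. The bound follows because (4) gives $(1+\|z_{\psi(a)}\|)^2\le C\omega_i$.
- If $\delta k<1$, omit nothing and send $i$ to $w_a$. Here $\|w_a\|\le1+(M/p_a)^{1/4}$, so $\|y_i-w_a\|^2\le C\sqrt k\,\omega_i^2\le C\sigma^2\delta^{-3}\omega_i^2$.

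Let $W'$ be the part of $W$ that belongs to omitted swaps. It is carried by a mass at most $C\delta$. No swap lowers the cost, so summing over the retained swaps gives

$$\tfrac12(W-W')\le2\lambda\Big(W+C(n_0+n')\frac{D^2}k\Big)+2\,\mathbb E_\pi\big[(e_i+C\sigma^2\delta^{-3}\omega_i^2)1_Z\big].$$

The constants here do not depend on $\lambda$, and $n_0D^2/k\le CW$. For small $\lambda$, the terms in $W$ and $n_0$ are absorbed on the left. Taking expectations and using (3) and (7),

$$\mathbb EW\le C\tau D^2+C\sigma^2\big(\delta^{1/6}+\beta^{1/12}+\delta^{-3}\beta^{1/4}\big)\le C\tau D^2+C\sigma^2\tau^3\le C\tau D^2 .$$

Thus $\mathbb En_0\le C\tau k$, and (13) concludes the proof. ∎

**Consequence.** Suppose that $\mu$ is bounded, $\xi\to0$ and $\iota\to0$, and that $\eta$ is bounded or is $o(\log k)$. By (a), the embedding is $(o(1),o(1))$-clustered. Let $\Pi$ be the orthogonal projector on the span of the vectors $\sqrt\pi\,1_A$, $A\in\mathcal C^\circ$. The within-cell variance of the features equals $1-\operatorname{tr}(\Pi H^2)/\kappa$ and tends to zero. Since $H^2\preceq H\preceq I$, this gives $\kappa\sim k$ and

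$$\|H-\Pi\|_F^2=o(k).$$

With uniform weights, a stable filter is therefore essentially an average over $k$ clusters. For the ideal filter, the first $k$ eigenvectors are, on average, nearly piecewise constant. For $H=e^{-tL}$, a typical random walk has by time $t$ spread over its own cluster and is unlikely to be outside it.

## 4. Estimating the number of clusters

### 4.1. The Adjusted Rand Index

**Corollary.** *Consider any sequence of instances with uniform $\pi$, bounded $\mu$ and $\eta$, $\xi\to0$, and $3\le k\le N/2$. The following are equivalent:*

1. *$\gamma\to1$;*
2. *$\iota\to0$;*
3. *the embedding is $\big(o(1),\,o(k^{-1/\eta})\big)$-clustered.*

*Proof.* Since $\eta$ is bounded, $\theta\to0$ if and only if $\theta^{1/\eta}\to0$. The theorem then gives 2 ⇔ 3. For 1 ⇔ 2 we compare the two indices, in the spirit of [21].

First, $k^2\sum_a\pi(A_a)^3$ is bounded in probability. The part of a cell where $t<\sqrt{e_i}\le2t$ is covered by $24^\eta$ sets of diameter $t/2$. Adding a centre in the heaviest of them and applying Lemma 2 shows that this part has mass at most $C^\eta\sigma^2M/(kt^2)$. Summing over dyadic $t$ gives $\pi(A_a)\le C^\eta/k+p_a'$, where $p_a'$ is the mass of $A_a$ within $\sigma\sqrt M$ of $z_a$. On the event $M\le M_0$,

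$$\sum_a(p_a')^3\le\mathbb E_\pi\big[\pi\{i':\|y_{i'}-y_i\|\le2\sigma\sqrt{M_0}\}^2\big].$$

For each fixed $M_0$, the right side has expectation $O(k^{-2})$ by Lemma 3. With (3), this proves the claim.

Now take two runs. Let $q=\sum_a\pi(A_a)^2\ge1/k$, and define $q'$ likewise. By Cauchy–Schwarz, $kq$ and $kq'$ are bounded in probability. Let $\Delta$ be the fraction of ordered pairs of nodes placed together by exactly one of the runs. The definition of $\mathrm{ari}$ reads

$$\Delta=(1-\mathrm{ari})\,\frac{(q-1/N)(1-q')+(q'-1/N)(1-q)}{1-1/N}. \tag{14}$$

If $\gamma\to1$, then (14) gives $k\Delta\to0$ in probability. Match the cells $A,A'$ whenever $\pi(A\triangle A')<\pi(A)/3$. This is a matching, because the intersection then holds most of each cell. Cells lighter than $t/k$ have total mass at most $t$, and $\Delta$ is the mean of $\pi(A\triangle A')$ for the two cells of a random node. So $d\le t+3k\Delta/t$ for all $t>0$, and $\iota\to0$.

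Conversely, suppose that $\iota\to0$. Every pair counted in $\Delta$ contains an unmatched node. By Cauchy–Schwarz,

$$\Delta\le2\sqrt d\,\Big[\Big(\sum_a\pi(A_a)^3\Big)^{1/2}+\Big(\sum_a\pi(A_a')^3\Big)^{1/2}\Big],$$

so $k\Delta\to0$ in probability. By the theorem, the runs approach $\mathcal C^\circ$, which has $(1-o(1))k$ cells of mass at least $c/k$. Hence $1-q'\ge c$ with probability tending to one. Since $q-1/N\ge1/(2k)$, (14) gives $\gamma\to1$. ∎

### 4.2. Algorithm and complexity considerations

The estimator of [1], restricted to $k\ge3$, proceeds as follows.

1. For each $k\in[3,k_{\max}]$, perform $J$ runs with the corresponding filter.
2. Average $\mathrm{ari}$ over all pairs of runs.
3. Return a maximizer $k^*$.

Suppose that the hypotheses of the corollary hold uniformly over this range, and that $J/\log k_{\max}\to\infty$. By Hoeffding's inequality for U-statistics, the averages converge uniformly in probability to $\gamma(k)$. If some $k_0$ in the range satisfies condition 3, then $\gamma(k^*)\to1$ in probability, so $k^*$ satisfies it too. In other words, whenever a number of clusters in this sense exists, the estimator returns one. For bounded $k_{\max}$, this includes the choice $\eta=2k$ of [1].

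With a polynomial filter of order $m$ on a graph with edge set $\mathcal E$, filtering costs $O(J\eta m(|\mathcal E|+N))$ operations for each $k$. Local optimality can be checked in polynomial time, but we claim no bound on the number of local search steps. For $\eta=1$, dynamic programming finds a global optimum in polynomial time.

## 5. Results on controlled examples

In both examples the filter is ideal, $\pi$ is uniform, and runs return a global optimum.

**Two clusters.** For $k=2$ on a connected graph, the $y_i$ are the entries of the second eigenvector, placed on a random line. If the optimal split of these entries is unique, then $\gamma(2)=1$, whether or not the graph has two clusters. The condition $k\ge3$ cannot be dropped.

**Many signals.** We use the following theorem of [13]. A Gaussian projection to dimension $\eta\ge C\epsilon^{-2}\log(k/(\epsilon\delta))$ preserves, with probability at least $1-\delta$, the $k$-means costs of all partitions into $k$ cells within a factor $1+\epsilon$.

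**Proposition.** *Let $k\to\infty$ through even values, with $\eta/\log k\to\infty$. There are graphs with $\mu\to1$ and $\iota\to0$ for which every partition into $k$ cells leaves a fraction $1-o(1)$ of the variance of the features within its cells.*

*Proof.* The nodes are the pairs $(a,s)$, with $1\le a\le k$ and $s\in\{\pm1\}^k$ of sum zero. Let $b_a$ be the $a$-th basis vector of $\mathbb R^k$. For fixed $\zeta\in(0,1)$, set

$$u_{(a,s)}=\frac{\mathbf 1}k+\sqrt\zeta\Big(b_a-\frac{\mathbf 1}k\Big)+\frac{\sqrt{(1-\zeta)(k-1)}}k\,s .$$

Then $\mathbb E_\pi uu^\top=I/k$, $u\cdot\mathbf 1=1$ and $\|u\|^2=1+O(k^{-1/2})$. So $H_{ii'}=(k/N)\,u_i\cdot u_{i'}$ defines a projector of rank $k$ whose range contains the constants. It is the ideal filter of

$$L=NI-\mathbf{11}^\top-\tfrac12(H-\mathbf{11}^\top/N),$$

which has negative off-diagonal entries and zero row sums, and is thus a Laplacian.

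Given a cell $A$, the law of $s$ has relative entropy at most $\log((k+1)/\pi(A))$ with respect to the uniform law on the cube. Pinsker's inequality in each coordinate gives $\sum_A\pi(A)\|\mathbb E[s|A]\|^2=O(\log k)$. Uniformly over partitions, the within-cell variance is therefore

$$1-\zeta T+o(1),\qquad T=\sum_A\pi(A)\sum_a\mathbb P(a|A)^2\le1 .$$

The partition by the label $a$ has $T=1$. By [13], a run has $T\to1$ in probability. Almost every node then carries the most frequent label of its cell. So all but $o(k)$ labels are most frequent in some cell and, as there are only $k$ cells, all but $o(k)$ are most frequent in exactly one. The run thus approaches the partition by labels, and $\iota\to0$. Letting $\zeta\to0$ slowly finishes the proof. ∎

For large $k$, the choice $\eta\gtrsim k$ preserves distances well but makes stability uninformative. By the theorem, testing for clusters of a small radius $r$ calls for about $\log k/\log(1/r)$ signals.

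## 6. Conclusion

With few filtered random signals, reproducibility and cluster structure are the same property, and the number of signals sets the resolution $k^{-1/\eta}$. The equivalence holds for every local optimum in the sense of Section 2.2. It justifies the stability estimator of [1] for $k\ge3$ and bounded $\eta$, and it fails for $k=2$ and for $\eta\gg\log k$.

Our exponents are too weak to give useful numerical thresholds on small graphs. When $\eta$ grows, the necessary and the sufficient radius still differ by a constant factor. We also leave open what can be certified by Lloyd iterations without swaps.

## References

[1] N. Tremblay, G. Puy, P. Borgnat, R. Gribonval, P. Vandergheynst, "Accelerated spectral clustering using graph filtering of random signals," arXiv:1509.08863, 2015.

[2] A. Ben-Hur, A. Elisseeff, I. Guyon, "A stability based method for discovering structure in clustered data," *Pacific Symp. Biocomputing*, 2002.

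[3] U. von Luxburg, "Clustering stability: an overview," *Found. Trends Mach. Learn.*, 2010.

[4] S. Ben-David, U. von Luxburg, D. Pál, "A sober look at clustering stability," *COLT*, 2006.

[5] S. Ben-David, D. Pál, H. U. Simon, "Stability of k-means clustering," *COLT*, 2007.

[6] O. Shamir, N. Tishby, "Stability and model selection in k-means clustering," *Machine Learning*, 2010.

[7] S. Bubeck, M. Meilă, U. von Luxburg, "How the initialization affects the stability of the k-means algorithm," arXiv:0907.5494, 2009.

[8] R. Ostrovsky, Y. Rabani, L. Schulman, C. Swamy, "The effectiveness of Lloyd-type methods for the k-means problem," *FOCS*, 2006.

[9] P. Awasthi, A. Blum, O. Sheffet, "Center-based clustering under perturbation stability," *Inform. Process. Lett.*, 2012.

[10] A. Bertoni, G. Valentini, "Model order selection for bio-molecular data clustering," *BMC Bioinformatics*, 2007.

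[11] N. Tremblay, G. Puy, R. Gribonval, P. Vandergheynst, "Compressive spectral clustering," *ICML*, 2016.

[12] M. S. Pydi, A. Dukkipati, "On consistency of compressive spectral clustering," arXiv:1702.03522, 2017.

[13] K. Makarychev, Y. Makarychev, I. Razenshteyn, "Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering," *STOC*, 2019.

[14] P. Macgregor, "Fast and simple spectral clustering in theory and practice," *NeurIPS*, 2023.

[15] J. R. Lee, S. Oveis Gharan, L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, 2014.

[16] G. Puy, N. Tremblay, R. Gribonval, P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, 2018.

[17] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu, "A local search approximation algorithm for k-means clustering," *Comput. Geom.*, 2004.

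[18] L. Hubert, P. Arabie, "Comparing partitions," *J. Classification*, 1985.

[19] S. Graf, H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[20] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit, "Local search heuristics for k-median and facility location problems," *SIAM J. Comput.*, 2004.

[21] M. Meilă, "Local equivalences of distances between clusterings: a geometric perspective," *Machine Learning*, 2012.
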